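\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}

\title{Stable Splitting Algorithms for All Sparse Solutions of Linear Systems
with Concatenated Orthonormal Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every consistent system of $m$ linear equations has a solution with at most $m$
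nonzero entries. We construct matrices for which sparse solutions can be computed
efficiently and stably in almost this entire range. For any $p\ge2$ and
$\varepsilon>0$, the matrix is a concatenation of $p$ nearly square blocks with
orthonormal columns. Given any right-hand side $y$ and any noise level $\eta$, a
polynomial-time algorithm returns at most $L$ vectors such that every
$(1-\varepsilon)m$-sparse $x$ with $\|y-Ax\|_2\le\eta$ lies within distance $C\eta$
of one of them. The constants $L$ and $C$ do not depend on $m$. This sparsity level
is asymptotically twice the limit for unique recovery, and no matrix admits bounded
lists at sparsity $m-o(m)$. As a consequence, best $K$-term approximation with these
matrices is solved up to a constant factor for every $y$ and every
$K\le(1-\varepsilon)m$. The algorithm splits the system into subproblems of bounded
size by means of an approximate differential equation on a Riemann surface built
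from an expander graph.
\end{abstract}

\section{Introduction}
Many tasks in signal processing, statistics and communication ask for an explanation
of noisy data by few columns of a given matrix. The basic model is
\begin{equation}\label{P0}
\min\{\|x\|_0:\ \|y-Ax\|_2\le\eta\},
\end{equation}
where $A\in\R^{m\times n}$ and $\|x\|_0$ is the number of nonzero entries of $x$.
The problem is NP-hard in general \cite{Na}. Zhao and Sun \cite{ZS} recently studied
matrices of the form
\begin{equation}\label{concat}
A=[\Phi_1,\dots,\Phi_p]
\end{equation}
with orthogonal blocks. They proposed to split the system into smaller ones and to
combine the partial solutions, and they suggested an extension to blocks that are
not square. In their noisy experiments with two random blocks, the method succeeds
for sparsity levels $K$ close to $m/2$. Their convergence theorems do not cover this
range. They require $K<1/(m^2\mu^3)$, where $\mu$ is the mutual coherence, and this
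forces $K=0$ because $\mu\ge m^{-1/2}$.

This raises the question of how much of the range $K<m$ can be handled, efficiently
and stably, with matrices of the form \eqref{concat}. We first recall what existing
methods provide.

(i) \emph{Convex, greedy and thresholding methods.} These methods are stable. Their
coherence guarantees stop at $K=O(\sqrt m)$ \cite{EB}, and their restricted isometry
guarantees at a small fraction of $m$ \cite{CT}. Whatever the matrix, if $n\ge m+2$
then $\ell_1$-minimization cannot recover all $K$-sparse vectors for $K>(m+1)/3$
\cite{MS,Do,LN}. No method of any kind can identify all $K$-sparse vectors uniquely
for $K>m/2$.

(ii) \emph{Algebraic and list methods.} Prony's method reaches $K=m/2$ for
Vandermonde matrices, and list decoding of Reed--Solomon codes goes further
\cite{GS,PH}. On clustered supports, however, these matrices are exponentially ill
conditioned \cite{Mo}. Dragotti and Lu \cite{DL} list all exact solutions with
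$K<\sqrt{2m}$ for the Fourier and canonical bases. Abo Khamis, Gilbert, Ngo and Rudra
\cite{AGNR} introduced list versions of \eqref{P0} with noise. They proved
combinatorial bounds for $K=O(1/\mu)$ and asked for efficient algorithms for any
nontrivial matrix. They count supports, whereas we count clusters of solutions.

(iii) \emph{Methods for random signals.} Spatially coupled matrices with message
passing allow $K$ to approach $m$ \cite{DJM}. The guarantee holds with high
probability for a signal whose entry distribution is known. It does not apply to
every right-hand side.

In this paper we show that almost the whole range can be handled. For any $p\ge2$ and
$\varepsilon\in(0,1)$ we construct matrices \eqref{concat} whose blocks have at least
$(1-\varepsilon)m$ orthonormal columns, with the following property
(Theorem~\ref{main}). For every $y$ and $\eta>0$, the set
\[
\{x:\ \|x\|_0\le(1-\varepsilon)m,\ \|y-Ax\|_2\le\eta\}
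\]
is covered by $O(1)$ balls of radius $O(\eta)$, and their centres can be computed in
$O(m^3\log(2+\|y\|_2/\eta))$ operations. Nothing is assumed about the support, the
amplitudes, the direction of the noise, or uniqueness. In the language of coding,
$\ker A$ is a real linear code that attains list-decoding capacity with an efficient
decoder and a dimension-free noise amplification. To our knowledge no such matrices
were known, with or without block structure.

The proof borrows several ideas. The kernel of $A$ lies in an algebraic geometry code
\cite{Go}, on a surface that inherits a spectral gap from a graph as in \cite{Br}.
The interpolation with unknown derivatives in Lemma~\ref{count} is the device of
recent work on exact list decoding of Reed--Solomon codes over finite fields
\cite{BCPZZ,Je}. We prove the version that we need and claim no novelty for it. Local
lists are combined through a Tanner construction \cite{Ta}, in the spirit of
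\cite{HW,ST}. Our contribution is the passage from exact algebra to stability. A
codeword that is only close to the data satisfies a differential equation
approximately on most of the surface (Lemma~\ref{ode}). The approximate solutions
have small metric entropy even when the equation is singular (Lemmas~\ref{entropy}
and~\ref{sheetlists}). Finally, the lists remain bounded across all scales of
amplitude (Lemma~\ref{packing}).

Section 2 describes an algorithm that works at a single scale, and Section 3 analyzes
it. Section 4 gives the matrix and the multi-scale algorithm. The main theorem is
proved in Section 5.

\section{Single-scale splitting list algorithm}
The algorithm of this section halves the uncertainty about a vector in a certain
subspace $\cC$, at the price of a bounded list. Later we arrange that
$\ker A\subseteq\cC$.

\subsection{Notation}
For $x\in\R^n$ put $\|x\|_*=\|x\|_2/\sqrt n$. The vector $x_S$ keeps the entries of
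$x$ indexed by $S$, and $\mathcal H_K(x)$ keeps $K$ entries of largest modulus. We use
the annuli
\[
\Omega=\{1/2<|z|<2\},\qquad \Omega'=\{2^{-1/2}\le|z|\le2^{1/2}\},
\]
with supremum norms $\|\cdot\|_\Omega$ and $\|\cdot\|_{\Omega'}$. Constants may depend
on $p$, $\varepsilon$ and any indicated parameters. They never depend on the size
parameter $N$ or on the input. We count operations in real arithmetic, and a symmetric
eigendecomposition of order $n$ counts as $O(n^3)$ operations.

Besides classical complex analysis and Riemann's inequality \cite{Fo}, we use two
published results.
\begin{itemize}
\item[(F1)] \cite{MSS} For every $\Delta\ge3$ and $N'$ there is a union of $\Delta$
perfect matchings between two sets of size $N'$ whose biadjacency matrix has second
singular value at most $2\sqrt{\Delta-1}$.
\item[(F2)] \cite{Ka} For every $\gamma\in(0,1)$ there is $c_0\in(0,1]$ such that
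every $\R^n$ has a subspace $\mathcal K$ of codimension at most $\gamma n$ on which
$\|x\|_1\ge c_0\sqrt n\|x\|_2$.
\end{itemize}

Fix $\gamma\le\varepsilon/(8p^3)$ such that $1/\gamma$ is an integer, and put
$R=1-1/p$. Let $d$ and $s$ be the integers given by Lemma~\ref{count}, which depend
only on $\gamma$. Define
\begin{equation}\label{par1}
\kappa=6d+7,\quad q=4\kappa/\gamma,\quad Q=pq,\quad b=RQ/2,\quad b_0=\gamma sQ/2 .
\end{equation}
These are integers, and $\gamma Q\ge4\kappa$. With $c_0$ from (F2), put
\begin{equation}\label{par2}
M_0=4/c_0,\quad\theta=c_0/44,\quad\delta_1=\theta^2/M_0^2,\quad
M_1=\sqrt{2/\delta_1},\quad\delta_0=\gamma\delta_1/8 .
\end{equation}
To \emph{clip} a vector means to project each entry onto $[-M_0,M_0]$.

\subsection{The surface and the code}
Let $N$ be even. By (F1) there are three fixed-point-free involutions
$\pi_1,\pi_2,\pi_3$ of $\{1,\dots,N\}$ that form a cubic multigraph with second
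eigenvalue at most $2\sqrt2$. Take $N$ copies of the Riemann sphere, called
\emph{sheets}. Cut each along the six slits
\[
I_j=[(2j-1)/16,\,2j/16],\qquad I_j^*=\{1/t:\ t\in I_j\},\qquad j=1,2,3 .
\]
Glue the upper edges of $I_j$ and $I_j^*$ on sheet $v$ to their lower edges on sheet
$\pi_j(v)$. The result is a compact connected Riemann surface $X$ on which the
coordinate $z$ has degree $N$. There are $6N$ simple ramification points, so $X$ has
genus $2N+1$. No slit meets $\Omega$. For a function $f$ on $X$, let $f_v$ be its
restriction to sheet $v$.

Let $\cF_k$ be the space of meromorphic functions on $X$ whose poles lie over $0$ and
$\infty$ and have order at most $k$. Then $\cF_k\cF_l\subseteq\cF_{k+l}$, a nonzero
element of $\cF_k$ has at most $2kN$ zeros, and Riemann's inequality gives
$\dim\cF_k\ge(2k-2)N$.

The map $z\mapsto1/\bar z$ preserves the upper half-plane and exchanges $I_j$ with
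$I_j^*$. Applied on each sheet, it defines an antiholomorphic involution $\iota$ of
$X$. Let $\cR_k$ consist of the $f\in\cF_k$ with $f=\overline{f\circ\iota}$. These
functions are real on the unit circles, and $\dim_{\R}\cR_k=\dim_{\mathbb C}\cF_k$.

For an integer $Q'$, let $\cP_{Q'}$ be the set of points of $X$ over the $Q'$th roots
of unity. Put $\cP=\cP_Q$ and $n=|\cP|=QN$. Since $2b<Q$, we may identify $f\in\cR_b$
with its vector of values in $\R^{\cP}=\R^n$. The block of this vector on sheet $v$ is
denoted by $f|_v\in\R^Q$.

Let $\Delta$ be a large even constant, fixed before Lemma~\ref{rank}, and let $N$ be a
multiple of $\Delta$. Identify the sheets with the edges of a $\Delta$-regular
bipartite multigraph from (F1), with $N'=N/\Delta$ vertices on each side. The $\Delta$
sheets at a vertex form a \emph{star} $B$, which carries $n_0=Q\Delta$ coordinates.
The left stars partition $\cP$, and so do the right stars. Lemma~\ref{inner} provides
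a subspace $\cC_0\subseteq\R^{n_0}$ of codimension at most $\gamma n_0$. Define
\[
\cC=\{f\in\cR_b\cap\mathcal K:\ f|_B\in\cC_0\text{ for every star }B\}.
\]
Its codimension in $\cR_b$ is at most $3\gamma n$. For $r\in\R^n$ put
\[
\cS_j(r,\eta)=\{f\in\cC:\ |f(P)-r_P|\le\eta
\text{ for at least }(R+j\gamma)n\text{ points }P\in\cP\}.
\]

\subsection{Algorithm description}
Let $\chi(z)=\prod_t(z+z^{-1}-t-t^{-1})$, where $t$ runs over the six endpoints of
$I_1,I_2,I_3$, and let $\mathcal D=\chi(z)\,z\,\frac{d}{dz}$. The function $\chi$ has
no zero in $\Omega$ and vanishes to second order at each ramification point. Hence
$\mathcal D\cF_k\subseteq\cF_{k+6}$. Write $f^{[j]}=\mathcal D^jf/j!$.

For a multi-index $\beta$ put $\omega(\beta)=\sum_{j=1}^dj\beta_j$. With
$H_d=\sum_{j=1}^d1/j$, define
\[
w=\frac{(1+\gamma/2)(d+1)}{H_d},\qquad
\cM=\{\beta\in\mathbb Z_{\ge0}^{\{0,\dots,d\}}:\ |\beta|\le(1+\gamma)s,\
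\omega(\beta)\le ws\}.
\]
We consider polynomials $F=\sum_{\beta\in\cM}g_\beta Y^\beta$ in $Y_0,\dots,Y_d$ with
coefficients $g_\beta\in\cF_{b_0}$, and write $F[f]=F(f^{[0]},\dots,f^{[d]})$.

Near $P\in\cP$ choose the coordinate $t$ with $t(P)=0$ and $\mathcal D=d/dt$. Expand
the $g_\beta$ in powers of $t$ and substitute
\begin{equation}\label{subst}
Y_0=r_P+U-\sum_{j=1}^d(-t)^jY_j ,
\end{equation}
where $U$ is a new variable. We say that $F$ \emph{fits} $r$ if, at every $P\in\cP$,
the result contains no monomial $t^iU^kY_1^{\beta_1}\cdots Y_d^{\beta_d}$ with
$i+(d+1)k<s$. These are homogeneous linear conditions on the $g_\beta$.

We can now state the \emph{Single-scale Splitting List Algorithm} (SSLA). It uses two
tables of bounded size, supplied by Lemmas~\ref{sheetlists} and~\ref{inner}.

\medskip\noindent\textbf{SSLA:} Input $r\in\R^n$.
\begin{itemize}
\item[S1] (Interpolate) Represent each $g_\beta$ by the real and imaginary parts of its
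values on $\cP_{2b_0+1}$. Find $F$ fitting $r$ such that all these numbers lie in
$[-1,1]$ and at least $N$ of them equal $\pm1$.
\item[S2] (Split) From the restriction of $F$ to each sheet $v$, read off the lists
$\Lambda_{k,v}\subset\R^Q$, $k=1,\dots,J$, of Lemma~\ref{sheetlists}. Perform S3 and S4
for each $k$.
\item[S3] (Combine) For each star $B$, take the $L_1$ centres that Lemma~\ref{inner}
assigns to $(\Lambda_{k,v})_{v\in B}$. Clip them and make them the columns of a matrix
$T_B$. Let $\Pi_B$ be the orthogonal projection onto the left singular vectors of $T_B$
with singular value at least $\theta\sqrt{n_0}$. Let $\Pi$ and $\Pi'$ be the direct sums
of the $\Pi_B$ over the left and the right stars. Compute the span $\mathcal U$ of the
eigenvectors of $\Pi+\Pi'$ with eigenvalue above $3/2$.
\item[S4] (Correct) Take a $\theta$-net, in $\|\cdot\|_*$, of
$\{u\in\mathcal U:\|u\|_*\le M_0\}$. For each $u$ in the net, output a minimizer, up to
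additive error $\theta n$, of $\|c-u\|_1$ over $\{c\in\cC:\|c\|_*\le1\}$.
\end{itemize}

\begin{Rem}
The constants are chosen in the following order: $\gamma$; then $d$ and $s$; then
\eqref{par1} and \eqref{par2}; then $\xi_0$ of Lemma~\ref{inner}; then the data of
Lemma~\ref{sheetlists}; then $L_1$; and finally $\Delta$. The argument depends on two
features of this order: $d$ is fixed before $Q$, and $L_1$ is fixed before $\Delta$.
\end{Rem}

\section{Analysis of SSLA}
A polynomial of high degree can vary in size by an exponential factor along the unit
circle, which is why Prony's method is unstable. The first lemma shows that a function
on $X$ has essentially one size.

\begin{Lem}\label{size}
Let $k\ge1$. To each $f\in\cF_k$ one can attach a number $\med(f)\ge0$ with the
following properties.
\begin{itemize}
\item[(a)] For every $\delta>0$ there is $C=C(k,\delta)$ such that all but $\delta N$
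sheets satisfy
\[
C^{-1}\med(f)\le\|f_v\|_{\Omega'}\le\|f_v\|_\Omega\le C\med(f).
\]
\item[(b)] Let $T\subseteq\cP_{Q'}$ and let $s'$ be an integer with
$s'|T|\ge(2k+1)N$. If the $z$-derivatives of $f$ of orders $0,\dots,s'-1$ have modulus
at most $\eta$ on $T$, then $\med(f)\le C(k,Q',s')\eta$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $\nu$ be the measure with density $\pi^{-1}(1+|z|^2)^{-2}$ on each sheet, so that
$\nu(X)=N$. We first show that real Lipschitz functions $\phi$ on $X$ satisfy
\begin{equation}\label{poinc}
\min_{a\in\R}\int_X|\phi-a|^2\,d\nu\le C\int_X|\nabla\phi|^2 .
\end{equation}
Let $\phi_v^\pm$ be the means of $\phi$ over the upper and lower halves of sheet $v$. By
the Poincar\'e and trace inequalities on a hemisphere, the Dirichlet integral over a
half-sheet controls the variance of $\phi$ there. It also controls the squared
difference between $\phi_v^\pm$ and the mean of $\phi$ on a fixed boundary interval. The
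upper half of sheet $v$ meets its lower half along $[1/2,2]$, and meets the lower half
of sheet $\pi_j(v)$ along $I_j$. Therefore
\[
\sum_v|\phi_v^+-\phi_v^-|^2+\sum_{v,j}|\phi_v^+-\phi^+_{\pi_j(v)}|^2
\le C\int_X|\nabla\phi|^2 .
\]
The spectral gap $3-2\sqrt2$ of the cubic graph now gives \eqref{poinc}.

Put $\med(0)=0$. For $f\ne0$ let $u=\log|f|+k\log\frac{2|z|}{1+|z|^2}$. The function
$e^u$ is continuous on $X$ and has finitely many zeros. Away from them $u$ is smooth,
and its Laplacian is the measure $-4\pi k\nu$. Let $\med(f)$ be the median of $e^u$ with
respect to $\nu$, and scale $f$ so that $\med(f)=1$.

For $t\in\R$ and $h>0$ take $\phi=\min\{(u-t)_+,h\}$, which vanishes near the zeros of
$e^u$. Integration by parts gives
\[
\int|\nabla\phi|^2=\int\nabla\phi\cdot\nabla u=4\pi k\int\phi\,d\nu
\le4\pi kh\,\nu\{u>t\}.
\]
The left side of \eqref{poinc} equals $\frac1{2N}\iint|\phi(P)-\phi(P')|^2d\nu\,d\nu$.
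Hence, with $C_k$ depending only on $k$,
\begin{equation}\label{levels}
\nu\{u\le t\}\,\nu\{u\ge t+h\}\le\frac{C_kN}{h}\,\nu\{u>t\}.
\end{equation}
Taking $t=-h$ gives $\nu\{u\le-h\}\le2C_kN/h$. Since $|f|\ge e^u$, at most $CN/h$ sheets
have $\|f_v\|_{\Omega'}\le e^{-h}$.

Taking $t\ge0$ and $h=4C_k$ in \eqref{levels} gives
$\nu\{u\ge t+h\}\le\frac12\nu\{u>t\}$, and so $\int u_+\,d\nu\le CN$. Discs of radius
$1/10$ centred in $\Omega$ avoid the slits. On these discs $\log|f|$ is subharmonic and
$\log|f|-u$ is bounded. The sub-mean value inequality yields
$\sum_v\log^+\|f_v\|_\Omega\le CN$. Markov's inequality completes the proof of (a).

For (b), apply (a) with $\delta=1/(2s'Q')$. The holomorphic functions $\phi$ on $\Omega$
with $C^{-1}\le\|\phi\|_{\Omega'}\le\|\phi\|_\Omega\le C$ form a compact family that
does not contain $0$. By Hurwitz's theorem there is therefore $\eta_*>0$ with the
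following property. If the derivatives of such a $\phi$ of orders below $s'$ are at most
$\eta_*$ at a $Q'$th root of unity, then $\phi$ has at least $s'$ zeros within distance
$1/(4Q')$ of that root. These discs are disjoint. So if $\eta\le\eta_*$, then $f$ has at
least $s'(|T|-\delta Q'N)>2kN$ zeros, which is impossible. Thus
$\med(f)=1<\eta/\eta_*$.
\end{proof}

The next lemma is the interpolation step. As noted in the introduction, its idea comes
from \cite{BCPZZ,Je}.

\begin{Lem}\label{count}
The integers $d,s$ can be chosen, depending only on $\gamma$, so that for every $r$ the
polynomials fitting $r$ form a space of dimension at least $N$. If $F$ fits $r$ and
$\phi$ is holomorphic near $P\in\cP$ with $\phi(P)=r_P$, then $F[\phi]$ vanishes at $P$
to order at least $s$.
\end{Lem}

\begin{proof}
Taylor's formula at $t$ gives $r_P=\sum_{j\ge0}(-t)^j\phi^{[j]}(t)$. So
$Y_j=\phi^{[j]}(t)$ satisfies \eqref{subst} with $U=O(t^{d+1})$. This proves the second
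assertion.

Give $t,U,Y_j$ the weights $-1,0,j$. Every term on the right of \eqref{subst} has weight
$0$. Hence every monomial $t^iU^kY_1^{\beta_1}\cdots Y_d^{\beta_d}$ that occurs after the
substitution has $\omega(\beta)\le ws+i$. The number of conditions at one point is thus
at most
\[
E=s\,\lceil s/(d+1)\rceil\cdot\#\{\beta\in\mathbb Z_{\ge0}^d:\ \omega(\beta)\le(w+1)s\}.
\]
Let $V$ be the volume of the simplex $\Sigma=\{x\in\R_{\ge0}^d:\sum_jjx_j\le w\}$. The
mean of $\sum_jx_j$ over $\Sigma$ is $wH_d/(d+1)=1+\gamma/2$. As $s\to\infty$ with $d$
fixed,
\[
\frac{E}{s^{d+2}}\to\frac{(1+1/w)^d}{d+1}V,\qquad
\frac{|\cM|}{s^{d+1}}\to\int_\Sigma\Big(1+\gamma-\sum_jx_j\Big)_+dx\ge\frac\gamma2V .
\]
Moreover $(1+1/w)^d\le e^{H_d/(1+\gamma/2)}\le(ed)^{1/(1+\gamma/2)}=o(d)$. We may
therefore choose $d$, and then $s$, so that $E\le\gamma s|\cM|/4$.

The number of unknowns is at least $|\cM|(2b_0-2)N\ge\gamma s|\cM|n/2$. After subtracting
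the $nE$ conditions, the dimension is at least $\gamma s|\cM|n/4\ge N$.
\end{proof}

In particular S1 can be carried out. Start at $0$ in the solution space. Repeatedly move
in a direction that vanishes on the coordinates already equal to $\pm1$, until a further
coordinate reaches $\pm1$. Such a direction exists as long as fewer than $N$ coordinates
equal $\pm1$. With Gaussian elimination this costs $O(n^3)$ operations.

For $M\ge1$, let $\mathfrak B_M$ be the set of holomorphic functions on $\Omega$ bounded
by $M$. Let $\mathfrak E_M$ be the set of polynomials $\sum_{\beta\in\cM}g_\beta Y^\beta$
with all $g_\beta\in\mathfrak B_M$ and $\max_\beta\|g_\beta\|_{\Omega'}\ge1/M$.

\begin{Lem}\label{ode}
There is a constant $M$ with the following property. Let $F$ be computed in S1, let
$0<\eta\le1$, and let $f\in\cS_4(r,\eta)$ with $\|f\|_*\le1$. Then all but $\delta_0N/2$
sheets satisfy
\[
f_v\in\mathfrak B_M,\qquad F_v\in\mathfrak E_M,\qquad\|F_v[f_v]\|_{\Omega'}\le M\eta .
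\]
\end{Lem}

\begin{proof}
Lemma~\ref{size}(b) with $s'=1$ and $T=\cP_{2b_0+1}$ gives $\med(g_\beta)\le C$ for all
$\beta$. Some $g_\beta$ reaches modulus at least $1$ on the unit circles of at least
$N/(2(2b_0+1)|\cM|)$ sheets. For this $\beta$, Lemma~\ref{size}(a) gives
$\med(g_\beta)\ge1/C$. Also $|f|\le\gamma^{-1/2}$ on at least $(1-\gamma)n\ge(2b+1)N$
points of $\cP$, so $\med(f)\le C$. In view of Lemma~\ref{size}(a), it remains to prove
that $\med(F[f])\le C\eta$.

We have $F[f]\in\cF_D$ with $D=b_0+\lfloor(1+\gamma)s\rfloor(b+6d)$. By \eqref{par1},
\[
2D+1\le s(R+2\gamma)Q+24ds+1\le s(R+3\gamma)Q .
\]
Outside a set of $\gamma N$ sheets, $f$ and all the $g_\beta$ are bounded on $\Omega$ by a
constant. Let $T$ be the set of points $P\in\cP$ on the remaining sheets at which
$e_P=f(P)-r_P$ has modulus at most $\eta$. Then $|T|\ge(R+3\gamma)n$, so
$s|T|\ge(2D+1)N$.

Let $P\in T$ lie on sheet $v$. By Lemma~\ref{count}, $F_v[f_v-e_P]$ vanishes to order $s$
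at $P$. It differs from $F_v[f_v]$ by at most $C\eta$ on $\Omega'$. By Cauchy's
estimates, the derivatives of $F[f]$ of orders below $s$ are at most $C\eta$ at $P$.
Lemma~\ref{size}(b) gives the claim.
\end{proof}

The unknown vector is now constrained separately on each sheet. We next show that this
constraint leaves $O(d)$ degrees of freedom among the $Q$ coordinates of a sheet. Fix $M$
as in Lemma~\ref{ode}. For $G\in\mathfrak E_M$ and $\phi\in\mathfrak B_M$ put
\[
a_\alpha(\phi)=\|(\partial^\alpha G)[\phi]\|_{\Omega'},
\]
where $\partial^\alpha$ acts on the variables $Y$. This number is zero unless
$\alpha\in\cM$. Taylor's formula expresses the coefficients of $G$ as bounded combinations
of the functions $(\partial^\alpha G)[\phi]$. So there is a constant $\tau_1\in(0,1]$ such
that $\max_\alpha a_\alpha(\phi)\ge\tau_1$ for all such $G$ and $\phi$.

For $0<\sigma<\tau\le\tau_1$, call $\phi$ a \emph{$(\tau,\sigma)$-solution} of $G$ if
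$a_0(\phi)\le\sigma$ and no $a_\alpha(\phi)$ lies in $(\sigma,\tau)$. The following proof
is a quantitative form of the usual reduction to a nonsingular equation
(cf.\ \cite{Ko}).

\begin{Lem}\label{entropy}
For each $\tau\le\tau_1$ there is $C_\tau$ such that, for all $\sigma<\tau$ and
$G\in\mathfrak E_M$, the $(\tau,\sigma)$-solutions of $G$ fall into at most
$C_\tau\sigma^{-2d-2}$ classes, and two members of one class differ by at most
$C_\tau\sigma^{1/2}$ on the unit circle.
\end{Lem}

\begin{proof}
By enlarging $C_\tau$ we may assume that $\sigma$ is small in terms of $\tau$. For a
$(\tau,\sigma)$-solution $\phi$, let $\cI=\{\alpha:a_\alpha(\phi)\ge\tau\}$. This set is
nonempty and does not contain $0$.

Among the multi-indices outside $\cI$ that lie coordinatewise below an element of $\cI$,
choose a maximal one $\alpha$, by a rule that depends only on $\cI$. Let $j$ be the
largest index for which $\alpha+e_j$ is below or equal to an element of $\cI$. By
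maximality, $\alpha+e_j\in\cI$. By the choice of $j$, we have $\alpha+\beta\notin\cI$
whenever $\beta_k>0$ for some $k>j$. Put $H=\partial^\alpha G$.

The functions $(\partial_jH)[\phi]$ that arise in this way, over all $G$, $\phi$ and
$\sigma$, are locally uniformly bounded on $\Omega$ and have norm at least $\tau$ on
$\Omega'$. Their closure is a compact family of nonzero functions. Each member has no zero
on some circle $|z|=\varrho$ with $1\le\varrho\le\sqrt2$. By compactness there are
$c_\tau>0$ and a finite set of such radii, depending only on $\tau$, such that
$|(\partial_jH)[\phi]|\ge c_\tau$ on one of these circles.

Classify $\phi$ by the set $\cI$, by this radius $\varrho$, and by the cell of a grid of
mesh $\sigma$ in $\mathbb C^{d+1}$ that contains
$(\phi^{[0]}(\varrho),\dots,\phi^{[d]}(\varrho))$. There are at most
$C_\tau\sigma^{-2d-2}$ classes.

Let $\phi$ and $\psi$ be in the same class, and put $u=\psi-\phi$. Then
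\[
H[\psi]=\sum_\beta\frac{(\partial^\beta H)[\phi]}{\beta!}\prod_{k=0}^d(u^{[k]})^{\beta_k}.
\]
All factors are bounded on $\Omega'$. The left side and the term $\beta=0$ are at most
$\sigma$ in modulus. Every term that involves an index $k>j$ is $O(\sigma)$. With
$W=\sum_{k<j}|u^{[k]}|$, we obtain on the circle $|z|=\varrho$
\[
|u^{[j]}|\le C'_\tau\big(\sigma+W+|u^{[j]}|^2\big).
\]

Travel once around this circle, starting at $z=\varrho$, where $W+|u^{[j]}|=O(\sigma)$. As
long as $|u^{[j]}|\le1/(2C'_\tau)$, we have $|u^{[j]}|\le2C'_\tau(\sigma+W)$. The
derivative of $u^{[k]}$ along the circle is at most $C|u^{[k+1]}|$ in modulus. Gronwall's
inequality therefore gives $W+|u^{[j]}|\le C''_\tau\sigma$. For small $\sigma$ this is less
than $1/(2C'_\tau)$, so by continuity the bound holds on the whole circle.

Thus $|u|\le C''_\tau\sigma$ for $|z|=\varrho$, while $|u|\le2M$ for $|z|=2^{-1/2}$.
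Hadamard's three circles theorem gives $|u|\le C_\tau\sigma^{1/2}$ for $|z|=1$.
\end{proof}

A given approximate solution need not have a gap $(\sigma,\tau)$ in a prescribed place. We
therefore try several gaps.

\begin{Lem}\label{sheetlists}
For every $\xi_0>0$ there are constants $\eta_0\in(0,1]$, $J$ and
$\xi_1,\dots,\xi_J\in(0,\xi_0]$, and finite families $\mathfrak L_1,\dots,\mathfrak L_J$
independent of $N$, with the following properties. Each member of $\mathfrak L_k$ is a set
of at most $\xi_k^{-\kappa}$ points of $\R^Q$. From the polynomial $F$ of S1 one can select
$\Lambda_{k,v}\in\mathfrak L_k$, for all $k$ and $v$, in $O(n^2)$ operations. For every
$f\in\cS_4(r,\eta_0)$ with $\|f\|_*\le1$ there is $k$ such that
\[
\dist(f|_v,\Lambda_{k,v})\le\xi_k\quad\text{for all but $\delta_0N$ sheets }v .
\]
\end{Lem}

\begin{proof}
Let $J=\lceil2|\cM|/\delta_0\rceil$. Given $\tau_k$, choose $\xi_k\le\xi_0$ so small that
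$\tau_{k+1}=\xi_k^3$ satisfies
\[
\tau_{k+1}<\tau_k,\qquad C_{\tau_k}\tau_{k+1}^{-2d-2}\le\xi_k^{-\kappa},\qquad
\sqrt Q\,C_{\tau_k}\tau_{k+1}^{1/2}\le\xi_k .
\]
This is possible because $\kappa=6d+7$. For $G\in\mathfrak E_M$, choose one
$(\tau_k,\tau_{k+1})$-solution from each class of Lemma~\ref{entropy}. Let $\Lambda_k(G)$
consist of the real parts of their value vectors at the $Q$th roots of unity.

The family $\mathfrak B_M$ is bounded and equicontinuous on $\Omega'$. So there are a finite
set $\mathfrak E'\subset\mathfrak E_M$ and a finite set of test points in $\Omega'$ with the
following property. If $G\in\mathfrak E_M$, and $G'\in\mathfrak E'$ has the coefficients
nearest to those of $G$ at the test points, then
$\|G[\phi]-G'[\phi]\|_{\Omega'}\le\tau_{J+1}/2$ for all $\phi\in\mathfrak B_M$.

Put $\mathfrak L_k=\{\Lambda_k(G):G\in\mathfrak E'\}$ and $\eta_0=\tau_{J+1}/(2M)$. For each
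sheet, let $G_v\in\mathfrak E'$ be nearest to $F_v$ at the test points, and select
$\Lambda_{k,v}=\Lambda_k(G_v)$.

On every sheet that satisfies the conclusion of Lemma~\ref{ode}, we have
$\|G_v[f_v]\|_{\Omega'}\le\tau_{J+1}$. The intervals $(\tau_{k+1},\tau_k)$ are disjoint, so
$f_v$ is a $(\tau_k,\tau_{k+1})$-solution of $G_v$ for all but at most $|\cM|$ values of $k$.
By averaging, some $k$ fails on at most $|\cM|N/J\le\delta_0N/2$ of these sheets.
\end{proof}

Since $\kappa$ is small compared with $Q$, a few random equations merge the lists on a star
into one list whose size does not depend on the size of the star.

\begin{Lem}\label{inner}
There is $\xi_0>0$, depending only on $\gamma$, with the following property. For the data of
Lemma~\ref{sheetlists} there is $L_1$ such that, for every $\Delta$, some subspace
$\cC_0\subseteq(\R^Q)^\Delta$ of codimension at most $\gamma n_0$ satisfies the following. For
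every $k$ and all $\Lambda_1,\dots,\Lambda_\Delta\in\mathfrak L_k$, the vectors $h\in\cC_0$
with
\begin{equation}\label{adm}
\|h\|_2\le M_1\sqrt{n_0},\qquad
\dist(h|_v,\Lambda_v)\le\xi_k\ \text{ for all but $\gamma\Delta/4$ indices }v
\end{equation}
are covered by $L_1$ balls of radius $\theta\sqrt{n_0}$.
\end{Lem}

\begin{proof}
Let $\ell=\gamma n_0$, so that $\kappa\Delta\le\ell/4$. Let $G$ be a standard Gaussian
$\ell\times n_0$ matrix, and put $\cC_0=\ker G$. With probability above $1/2$ we have
$\|G\|\le3\sqrt{n_0}$.

Fix $k$ and the lists, and write $\xi=\xi_k$. We approximate a vector satisfying \eqref{adm}
by specifying its exceptional indices, a list element at every other index, and a point of a
$\xi\sqrt{n_0}$-net for its exceptional part. The exceptional part has dimension at most
$\ell/4$. This gives a set $\mathcal N$, independent of $G$, with
\[
|\mathcal N|\le2^\Delta\xi^{-\kappa\Delta}(3M_1/\xi)^{\ell/4}\le(6M_1)^{\ell/4}\xi^{-\ell/2},
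\]
which approximates every such vector within $2\xi\sqrt{n_0}$. Call $g\in\mathcal N$
\emph{active} if $\|Gg\|_2\le6\xi n_0$. If $\|G\|\le3\sqrt{n_0}$, the approximants of vectors
in $\cC_0$ are active.

Consider a sequence $g_1,\dots,g_t$ in $\mathcal N$ in which each term is at distance at least
$\theta\sqrt{n_0}/4$ from the span of the earlier ones. Given $Gg_1,\dots,Gg_{i-1}$, the vector
$Gg_i$ has independent Gaussian entries of variance at least $\theta^2n_0/16$. A standard
Gaussian vector in $\R^\ell$ lies in a given ball of radius $a\sqrt\ell$ with probability at
most $(\sqrt e\,a)^\ell$. So $g_i$ is active with conditional probability at most
$(40\xi/(\theta\sqrt\gamma))^\ell$.

Choose $\xi_0\le\theta/8$ so that
$40(6M_1)^{1/4}\xi_0^{1/2}/(\theta\sqrt\gamma)\le1/2$. Then an active sequence of this kind
exists with probability at most $2^{-\ell t}\le2^{-\Delta t}$. There are at most
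$(\sum_k|\mathfrak L_k|)^\Delta$ choices of $k$ and the lists. Take $t$ with
$2^t\ge4\sum_k|\mathfrak L_k|$. With positive probability, $\|G\|\le3\sqrt{n_0}$ and no choice
admits an active sequence of length $t$.

For such $G$, a maximal active sequence spans a space of dimension less than $t$. Every
$h\in\cC_0$ satisfying \eqref{adm} is within $\theta\sqrt{n_0}/2$ of this space. A net of its
ball of radius $M_1\sqrt{n_0}$ gives the claim with $L_1=\lceil(1+4M_1/\theta)^t\rceil$.
\end{proof}

Put $\Gamma=L_1M_0^2/\theta^2$ and fix an even integer $\Delta\ge256\Gamma^4$. The next proof
adapts the local-to-global correlation argument of \cite{BRS}.

\begin{Lem}\label{rank}
The space $\mathcal U$ in S3 has dimension at most $8\Gamma^2$.
\end{Lem}

\begin{proof}
Since $\Pi_B\preceq T_BT_B^T/(\theta^2n_0)$, the diagonal entries of $\Pi_B$ are at most
$\Gamma/n_0$. Let $k=\dim\mathcal U$. The eigenvalues of $\Pi+\Pi'$ above $1$ have the form
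$1+\cos\varphi$, where $\varphi$ is a principal angle between the two ranges. So there are
$n\times k$ matrices $U=\Pi U$ and $U'=\Pi'U'$ with orthonormal columns and
$\operatorname{tr}(U^TU')\ge k/2$.

For a left star $B$, let $U_B$ consist of the rows of $U$ in $B$. Put $X_B=U_B^TU_B$,
$t_B=\operatorname{tr}X_B$ and $Z_B=X_B/\sqrt{t_B}$, with $Z_B=0$ if $t_B=0$. Then
$\sum_BX_B=I$ and $\sum_B\|Z_B\|_F^2\le\sum_Bt_B=k$. For a unit vector $e$, the
Cauchy--Schwarz inequality gives
\[
\Big(\sum_Be^TZ_Be\Big)^2\le\sum_{B:\,t_B>0}e^TX_Be/t_B .
\]
Summing over an eigenbasis of $\sum_BZ_B$ yields $\|\sum_BZ_B\|_F^2\le N'$. Define primed
quantities for the right stars in the same way.

Let $P$ lie on a sheet that joins $B$ and $B'$. The inner product of the $P$th rows of $U$ and
$U'$ is
\[
e_P^T\Pi_BU_B(U'_{B'})^T\Pi_{B'}e_P\le\frac\Gamma{n_0}\|U_B(U'_{B'})^T\|_F
=\frac\Gamma{n_0}\langle X_B,X'_{B'}\rangle^{1/2}.
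\]
Sum over $P$ and apply the Cauchy--Schwarz inequality to the resulting sum over the edges
$BB'$. Using (F1) for the second factor, we obtain
\[
\frac{k^2}4\le\frac{\Gamma^2}{\Delta^2}\Big(\sum_{BB'}\sqrt{t_Bt'_{B'}}\Big)
\Big(\sum_{BB'}\langle Z_B,Z'_{B'}\rangle\Big)
\le\frac{\Gamma^2}{\Delta^2}\,\Delta k\,\big(\Delta+2\sqrt\Delta\,k\big).
\]
Since $\sqrt\Delta\ge16\Gamma^2$, this gives $k\le8\Gamma^2$.
\end{proof}

We can now prove that SSLA halves the uncertainty.

\begin{Thm}\label{halve}
There is a constant $L_0$ with the following property. Given $r\in\R^n$, $c\in\cC$ and
$\rho>0$, one can compute in $O(n^3)$ operations at most $L_0$ points of $\cC$ such that every
$f\in\cS_4(r,\eta_0\rho)$ with $\|f-c\|_*\le\rho$ is within $\|\cdot\|_*$-distance $\rho/2$ of
one of them.
\end{Thm}

\begin{proof}
After replacing $r$ by $(r-c)/\rho$, we may assume that $c=0$ and $\rho=1$. Run SSLA. By
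Lemma~\ref{rank}, the nets in S4 can be taken of bounded size, so the output has bounded size.
Each minimization in S4 has radius $\sqrt n$ and Lipschitz constant $\sqrt n$, and needs
$O(\theta^{-2})$ projected subgradient steps. The total cost is $O(n^3)$.

Given $f$, take $k$ from Lemma~\ref{sheetlists}, and let $\bar f$ be the clipped vector. By
Markov's inequality and \eqref{par2}, $f|_B$ satisfies \eqref{adm} for all but a fraction
$\delta_1$ of the stars on each side. Clipping does not increase distances. So on these stars
$\bar f|_B$ is within $\theta\sqrt{n_0}$ of a column of $T_B$, and hence within
$2\theta\sqrt{n_0}$ of the range of $\Pi_B$. It follows that
\[
\|\bar f-\Pi\bar f\|_*^2\le4\theta^2+M_0^2\delta_1=5\theta^2,
\]
and the same holds for $\Pi'$. Thus $\bar f^T(2I-\Pi-\Pi')\bar f\le10\theta^2n$, which implies
$\dist(\bar f,\mathcal U)^2\le20\theta^2n$. Some point $u$ of the net therefore satisfies
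$\|u-\bar f\|_*\le5\theta$.

Let $f+h$ be the output of S4 for this $u$, and let $S=\{P:|f(P)|>M_0\}$. Then
$|S|\le n/M_0^2$. Since $h\in\mathcal K$, we have
$\|h_S\|_1\le\sqrt n\|h\|_2/M_0\le\|h\|_1/4$. The inequality
$\|f+h-u\|_1\le\|f-u\|_1+\theta n$ now gives
\[
\tfrac12\|h\|_1\le\|h_{\overline S}\|_1-\|h_S\|_1
\le2\|(f-u)_{\overline S}\|_1+\theta n\le11\theta n .
\]
By (F2), $\|h\|_*\le22\theta/c_0=1/2$.
\end{proof}

\section{Multi-scale splitting list algorithm}
We now construct the matrix. For large $m$, let $N$ be the largest multiple of $\Delta$ such
that $m_0=qN$ satisfies $(1+\varepsilon/2)m_0\le m$. Then $n=pm_0$. Partition $\cP$ into sets
$\cP^{(1)},\dots,\cP^{(p)}$ of size $m_0$ according to the value of $z^q$.

For $f\in\cF_k$, the sum $\sum_vf_v(z)$ is unchanged when $z$ crosses a slit. It is therefore a
Laurent polynomial with exponents in $[-k,k]$. Put $a=q/2-1$. Since $2a<q$, the form
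\[
\langle f,g\rangle=\sum_{P\in\cP^{(i)}}f(P)g(P)
\]
on $\cR_a$ is positive definite and does not depend on $i$. Choose an orthonormal basis
$f^1,\dots,f^l$ for it. Then $l\ge m_0-4N$. Since $z(P)^{Q/2}=\pm1$ on $\cP$, the vectors
\[
\big(z(P)^{Q/2}f^j(P)\big)_{P\in\cP^{(i)}},\qquad j=1,\dots,l,
\]
are orthonormal for each $i$. Take them as the first $l$ rows of an orthogonal matrix
$\Psi_i\in\R^{m_0\times m_0}$, and put $A_0=[\Psi_1,\dots,\Psi_p]$.

Let $\mathcal Z$ be the orthogonal complement of $\cC\cap\ker A_0$ in $\ker A_0$. Let
$\mathcal E\subseteq\R^{m_0}$ be the span of all vectors $\Psi_iu_i$ with
$(u_1,\dots,u_p)\in\mathcal Z$ and $1\le i\le p$. Define isometries
$\Phi_i:\R^{m_0}\to\mathcal E^\perp\oplus\mathcal E^p$ by
\begin{equation}\label{blocks}
\Phi_ix_i=\big(\Pi_{\mathcal E^\perp}\Psi_ix_i;\ 0,\dots,0,\Pi_{\mathcal E}\Psi_ix_i,0,\dots,0\big),
\end{equation}
where $\Pi_{\mathcal E}\Psi_ix_i$ stands in the $i$th copy of $\mathcal E$. By
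Lemma~\ref{matrix} the target space has dimension at most $m$. Embed it isometrically in $\R^m$
and put $A=[\Phi_1,\dots,\Phi_p]$.

Applying Theorem~\ref{halve} repeatedly would multiply the list size by $L_0$ at every scale.
The \emph{Multi-scale Splitting List Algorithm} (MSLA) prunes the list as it proceeds. It uses
the constants $C_0$ and $C_1$ of Lemmas~\ref{distance} and~\ref{packing}, and an integer $t_0$
with $2^{-t_0}(1+2C_1/\sqrt\gamma)\le1/2$.

\medskip\noindent\textbf{MSLA:} Input $y\in\R^m$ and $\eta>0$.
\begin{itemize}
\item[S1] (Initialize) Set $r=A^+y$, $\eta_1=\eta/\sqrt{\gamma n}$, $\cX=\{0\}$ and
$\rho=C_0(\eta_1+\|r\|_*/\sqrt\gamma)$.
\item[S2] (Test) Set $\rho'=2^{-t_0}\rho$. If $\eta_0\rho'<\eta_1$, output $\{r-c:c\in\cX\}$ and
stop.
\item[S3] (Refine) For $i=0,\dots,t_0-1$ in turn, replace each $c\in\cX$ by the points that
Theorem~\ref{halve} produces from $r$, $c$ and the radius $2^{-i}\rho$.
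\item[S4] (Prune) Set $\eta_2=2\rho'/\sqrt\gamma$. Replace $\cX$ by a maximal subset of
$\cX\cap\cS_4(r,\eta_2)$ whose pairwise $\|\cdot\|_*$-distances exceed $C_1\eta_2$. Halve $\rho$
and return to S2.
\end{itemize}

\section{Analysis of MSLA}
We first relate the matrix to the code.

\begin{Lem}\label{matrix}
The target space in \eqref{blocks} has dimension at most $(1+\varepsilon/2)m_0$. The nonzero
singular values of $A$ belong to $\{1,\sqrt p\}$, and $\ker A\subseteq\cC$.
\end{Lem}

\begin{proof}
Let $f\in\cR_a$ and $g\in\cR_b$. Since $a+b=Q/2-1$, the polynomial
$z^{Q/2}\sum_vf_v(z)g_v(z)$ has exponents in $[1,Q-1]$. Its sum over the $Q$th roots of unity is
zero. Hence the first $l$ rows of $A_0$ annihilate $\cR_b$, and at most $4N$ rows remain. As
$2bN=n-m_0=\dim\ker A_0$, we obtain
\[
\dim(\cC\cap\ker A_0)\ge(2b-2)N-3\gamma n-4N\ge\dim\ker A_0-4\gamma n .
\]
So $\dim\mathcal E\le4p\gamma n$, and the target space has dimension
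$m_0+(p-1)\dim\mathcal E\le(1+4p^3\gamma)m_0\le(1+\varepsilon/2)m_0$.

The matrix $AA^T$ equals $pI$ on $\mathcal E^\perp$ and $I$ on $\mathcal E^p$. If $Ax=0$, then
$\Pi_{\mathcal E}\Psi_ix_i=0$ for all $i$, and $A_0x=0$. For $u\in\mathcal Z$ this gives
$\langle x,u\rangle=\sum_i\langle\Psi_ix_i,\Psi_iu_i\rangle=0$. Thus $x\in\cC$.
\end{proof}

\begin{Lem}\label{distance}
There is a constant $C_0$ such that, if $f\in\cC$ and $|f(P)|\le\eta$ for at least $(R+\gamma)n$
points of $\cP$, then $\|f\|_*\le C_0\eta$.
\end{Lem}

\begin{proof}
Since $(R+\gamma)n\ge(2b+1)N$, Lemma~\ref{size}(b) gives $\med(f)\le C\eta$. By (F2) and the
Cauchy--Schwarz inequality, $|f(P)|\ge c_0\|f\|_*/2$ for at least $c_0^2n/4$ points. These points
meet at least $c_0^2N/4$ sheets. Lemma~\ref{size}(a) with $\delta=c_0^2/8$ gives
$\|f\|_*\le C\med(f)$.
\end{proof}

The next lemma bounds the list over all scales at once. The reason is that solutions which branch
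off at well separated scales must each agree with $r$ on many new coordinates.

\begin{Lem}\label{packing}
There are constants $C_1$ and $L$ such that, for all $r$ and $\eta>0$, every subset of
$\cS_4(r,\eta)$ with pairwise $\|\cdot\|_*$-distances above $C_1\eta$ has at most $L$ elements.
\end{Lem}

\begin{proof}
Let $h=1/\gamma$. Choose an integer $t$, and then $C_1\ge2^t/\eta_0$, such that
\begin{equation}\label{choice}
C_0\big(2/C_1+2^{1-t}/\gamma\big)<1/2 .
\end{equation}
Put $L=L_0^{th}$, and suppose that $\cX_1$ is a finite separated set with more than $L$ elements.

If a subset $\cX_i\subseteq\cX_1$ has at least two elements, its diameter $D_i$ exceeds
$C_1\eta$. Applying Theorem~\ref{halve} $t$ times covers $\cX_i$ by $L_0^t$ balls of radius
$2^{-t}D_i$. Let $\cX_{i+1}$ be the largest part of $\cX_i$ that lies in one ball. This produces
sets $\cX_1\supseteq\dots\supseteq\cX_{h+1}$, each with at least two elements, and
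$D_{i+1}\le2^{1-t}D_i$.

Choose $f^*\in\cX_{h+1}$. For $i\le h$ choose $f^i\in\cX_i$ with $\|f^i-f^*\|_*\ge D_i/2$, and let
$S_i=\{P:|f^i(P)-r_P|\le\eta\}$. Fix $i$. For $i<k\le h$ we have
$\|f^k-f^*\|_*\le2^{1-t}D_i$. By Markov's inequality, all these differences are at most
$2^{1-t}D_i/\gamma$ in modulus outside a set of $h\gamma^2n=\gamma n$ points. Outside this set,
every $P\in S_i\cap\bigcup_{k>i}S_k$ satisfies
\[
|f^i(P)-f^*(P)|\le2\eta+2^{1-t}D_i/\gamma .
\]
Lemma~\ref{distance} and \eqref{choice} therefore force
$|S_i\cap\bigcup_{k>i}S_k|<(R+2\gamma)n$.

Since $|S_i|\ge(R+4\gamma)n$, each of the $h$ disjoint sets $S_i\setminus\bigcup_{k>i}S_k$ has
more than $2\gamma n$ points. This is impossible.
\end{proof}

The main result now follows.

\begin{Thm}\label{main}
For every integer $p\ge2$ and every $\varepsilon\in(0,1)$ there are constants $L$ and $C$ with the
following property. For every sufficiently large $m$ there are $m_0\ge(1-\varepsilon)m$ and a matrix
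\[
A=[\Phi_1,\dots,\Phi_p],\qquad\Phi_i\in\R^{m\times m_0},\qquad\Phi_i^T\Phi_i=I,
\]
such that, for every $y\in\R^m$ and $\eta>0$, MSLA returns at most $L$ vectors, and every $x$ with
\[
\|x\|_0\le(1-\varepsilon)m,\qquad\|y-Ax\|_2\le\eta
\]
satisfies $\|x-\widehat x\|_2\le C\eta$ for one of the returned vectors $\widehat x$. The algorithm
is deterministic. It uses $O(m^2)$ stored numbers that are independent of $y$ and $\eta$, and performs
$O(m^3\log(2+\|y\|_2/\eta))$ operations.
\end{Thm}

\begin{proof}
Take $A$ from Section 4. We have $m<(1+\varepsilon/2)(m_0+q\Delta)$ and
$6p\gamma\le3\varepsilon/16$. For large $m$ it follows that
\[
(1-\varepsilon)m\le(1-\varepsilon/2)(m_0+q\Delta)\le(1-6p\gamma)m_0=(1-R-6\gamma)n .
\]
In particular $m_0\ge(1-\varepsilon)m$.

Let $x$ be as in the statement. Put $e=A^+(y-Ax)$ and $f=r-x-e=A^+Ax-x$. By Lemma~\ref{matrix},
$\|e\|_2\le\eta$ and $f\in\ker A\subseteq\cC$. The vector $x$ vanishes on at least $(R+6\gamma)n$
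points, and $|e_P|>\eta_1$ on at most $\gamma n$ points. Hence $f\in\cS_5(r,\eta_1)$.

We claim that, whenever S2 is reached, $|\cX|\le L$ and $f$ is within $\|\cdot\|_*$-distance $\rho$
of $\cX$. Initially this follows from Lemma~\ref{distance}, because
$|r_P|\le\|r\|_*/\sqrt\gamma$ outside a set of $\gamma n$ points.

Suppose that the claim holds and the algorithm does not stop. Then $\eta_1\le\eta_0\rho'$, so
Theorem~\ref{halve} applies to $f$ at every radius used in S3. After S3, some $c\in\cX$ satisfies
$\|f-c\|_*\le\rho'$. Outside a set of $\gamma n$ points we have
$|f(P)-c(P)|\le\rho'/\sqrt\gamma$. As $\eta_1\le\rho'$, this shows that $c\in\cS_4(r,\eta_2)$. By
maximality, S4 keeps a point within distance $\rho'+C_1\eta_2\le\rho/2$ of $f$. By
Lemma~\ref{packing}, it keeps at most $L$ points. This proves the claim.

At termination $\rho<2^{t_0}\eta_1/\eta_0$. For the point $c\in\cX$ nearest to $f$, the output
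$\widehat x=r-c$ satisfies
\[
\|\widehat x-x\|_2\le\|f-c\|_2+\|e\|_2\le\Big(\frac{2^{t_0}}{\eta_0\sqrt\gamma}+1\Big)\eta .
\]

Since $\|r\|_2\le\|y\|_2$, there are $O(\log(2+\|y\|_2/\eta))$ rounds. The bound $|\cX|\le L$ holds
whether or not a sparse solution exists, so each round calls SSLA a bounded number of times. The stored
data are $A^+$, the projection onto $\cC$, the stars, the two tables, and the values and Taylor
coefficients of a basis of $\cF_{b_0}$ that SSLA uses. These are $O(n^2)$ numbers.
\end{proof}

Thresholding the list gives guarantees for the optimization problem \eqref{P0} and for best $K$-term
approximation, with no loss in sparsity.

\begin{Cor}
Let $A$ be as in Theorem~\ref{main}. There is a constant $C'$ such that, for all $y\in\R^m$ and
$\eta>0$, the following can be done in a number of operations polynomial in $m$ and
$\log(2+\|y\|_2/\eta)$.
\begin{itemize}
\item[(i)] If the optimal value $K^*$ of \eqref{P0} is at most $(1-\varepsilon)m$, find $x'$ with
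$\|x'\|_0\le K^*$ and $\|y-Ax'\|_2\le C'\eta$.
\item[(ii)] For any $K\le(1-\varepsilon)m$, find a $K$-sparse $x'$ with
\[
\|y-Ax'\|_2\le2C'\max\Big\{\eta,\ \min_{\|x\|_0\le K}\|y-Ax\|_2\Big\}.
\]
\end{itemize}
\end{Cor}

\begin{proof}
For $K$-sparse $x$ we have $\|\mathcal H_K(\widehat x)-x\|_2\le2\|\widehat x-x\|_2$. Put
$C'=1+2\sqrt p\,C$. If some $K$-sparse vector with $K\le(1-\varepsilon)m$ has residual at most $\eta$,
then $\mathcal H_K(\widehat x)$ has residual at most $C'\eta$ for some returned $\widehat x$.

For (i), take the least $K$ for which some $\mathcal H_K(\widehat x)$ has residual at most $C'\eta$. For
(ii), run MSLA at the noise levels $\eta,2\eta,4\eta,\dots$, up to the first that exceeds $\|y\|_2$, and
return the thresholded vector with the smallest residual.
\end{proof}

\begin{Rem}
The sparsity level is optimal in the following sense, which is the generalized Singleton bound
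(cf.\ \cite{ShT}). Let $A$ be any $m\times n$ matrix with $n>m$. Take a nonzero $h\in\ker A$ supported
on the first $m+1$ coordinates. Split these coordinates into sets $S_0,\dots,S_L$, each of size at least
$k=\lfloor(m+1)/(L+1)\rfloor$, and put $x=\sum_jj\,h_{S_j}$. The $L+1$ distinct vectors $x-jh$ solve the
same system, and each is $(m+1-k)$-sparse. For small $\eta$, they cannot be covered by $L$ balls of radius
$C\eta$. So no matrix admits bounded lists at sparsity $m-o(m)$.
\end{Rem}

\begin{Rem}
(i) The blocks are nearly square, but not square. By \eqref{blocks}, observing $Ax$ is equivalent to
observing $A_0x$, whose blocks are square and orthogonal, together with at most $\varepsilon m/2$ further
measurements. We do not know whether these further measurements can be avoided.

(ii) The theorem concerns the matrices constructed here, and not arbitrary concatenations. The subspaces
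$\mathcal K$ and $\cC_0$ come from probabilistic arguments. We have not analyzed the one-time cost of
computing $A$ and the stored data.

(iii) The constants arise partly from compactness and are very large. The algorithms are not practical in
their present form, and we report no numerical experiments.
\end{Rem}

\section{Conclusions}
For suitable concatenations of nearly square orthonormal blocks, all solutions with up to
$(1-\varepsilon)m$ nonzero entries can be located in polynomial time, for every right-hand side, with an
error proportional to the noise. The barrier $m/2$ thus limits uniqueness, but it does not limit efficient
and stable computation. It remains open whether the same holds for exactly square blocks, and whether the
constants can be made moderate.

\begin{thebibliography}{99}\small
\bibitem{AGNR} M. Abo Khamis, A. C. Gilbert, H. Q. Ngo and A. Rudra, \emph{Sparse approximation, list
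decoding, and uncertainty principles}, arXiv:1404.5190.
\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer, \emph{Rounding semidefinite programming
hierarchies via global correlation}, Proc. FOCS, 2011.
\bibitem{BCPZZ} J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng, \emph{Algorithmic list
decoding of Reed--Solomon codes up to capacity in the low-rate regime}, preprint, 2026 (cited from memory,
for attribution only).
\bibitem{Br} R. Brooks, \emph{The spectral geometry of a tower of coverings}, J. Differential Geom., 23
(1986).
\bibitem{CT} E. J. Cand\`es and T. Tao, \emph{Decoding by linear programming}, IEEE Trans. Inform.
Theory, 51 (2005).
\bibitem{Do} D. L. Donoho, \emph{Neighborly polytopes and sparse solutions of underdetermined linear
equations}, technical report, Stanford University, 2005.
\bibitem{DJM} D. L. Donoho, A. Javanmard and A. Montanari, \emph{Information-theoretically optimal
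compressed sensing via spatial coupling and approximate message passing}, arXiv:1112.0708.
\bibitem{DL} P. L. Dragotti and Y. M. Lu, \emph{On sparse representation in Fourier and local bases},
IEEE Trans. Inform. Theory, 60 (2014).
\bibitem{EB} M. Elad and A. M. Bruckstein, \emph{A generalized uncertainty principle and sparse
representation in pairs of bases}, IEEE Trans. Inform. Theory, 48 (2002).
\bibitem{Fo} O. Forster, \emph{Lectures on Riemann Surfaces}, Springer, 1981.
\bibitem{Go} V. D. Goppa, \emph{Codes on algebraic curves}, Soviet Math. Dokl., 24 (1981).
\bibitem{GS} V. Guruswami and M. Sudan, \emph{Improved decoding of Reed--Solomon and algebraic-geometry
codes}, IEEE Trans. Inform. Theory, 45 (1999).
\bibitem{HW} B. Hemenway and M. Wootters, \emph{Linear-time list recovery of high-rate expander codes},
Inform. and Comput., 261 (2018).
\bibitem{Je} F. G. Jeronimo, \emph{Algorithmic list decoding at capacity and optimal proximity gaps for
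Reed--Solomon codes}, preprint, 2026 (cited from memory, for attribution only).
\bibitem{Ka} B. S. Kashin, \emph{The widths of certain finite-dimensional sets and classes of smooth
functions}, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977), pp. 334--351.
\bibitem{Ko} S. Kopparty, \emph{List-decoding multiplicity codes}, Theory Comput., 11 (2015).
\bibitem{LN} N. Linial and I. Novik, \emph{How neighborly can a centrally symmetric polytope be?},
arXiv:math/0507280.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, \emph{Interlacing families IV: Bipartite
Ramanujan graphs of all sizes}, Proc. FOCS, 2015; arXiv:1505.08010, Theorem 1.1.
\bibitem{MS} P. McMullen and G. C. Shephard, \emph{Diagrams for centrally symmetric polytopes},
Mathematika, 15 (1968), pp. 123--138.
\bibitem{Mo} A. Moitra, \emph{Super-resolution, extremal functions and the condition number of
Vandermonde matrices}, Proc. STOC, 2015.
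\bibitem{Na} B. K. Natarajan, \emph{Sparse approximate solutions to linear systems}, SIAM J. Comput., 24
(1995).
\bibitem{PH} F. Parvaresh and B. Hassibi, \emph{Explicit measurements with almost optimal thresholds for
compressed sensing}, Proc. ICASSP, 2008.
\bibitem{ShT} C. Shangguan and I. Tamo, \emph{Combinatorial list-decoding of Reed--Solomon codes beyond
the Johnson radius}, Proc. STOC, 2020.
\bibitem{ST} S. Srivastava and M. Tulsiani, \emph{List decoding expander-based codes up to capacity in
near-linear time}, preprint, 2025.
\bibitem{Ta} R. M. Tanner, \emph{A recursive approach to low complexity codes}, IEEE Trans. Inform.
Theory, 27 (1981).
\bibitem{ZS} Y.-B. Zhao and Z.-F. Sun, \emph{Splitting alternating algorithms for sparse solutions of
linear systems with concatenated orthogonal matrices}, arXiv:2509.24558.
\end{thebibliography}

\end{document}
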